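# Lower bounds for subgroup consistency testing in the Cox model with time-varying main effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koletzko et al. (2026) use the interaction coefficient of a Cox model to test whether the treatment effects in two subgroups differ by less than a given margin. This coefficient keeps its meaning when the treatment and subgroup main effects change over time, but tests based on the Cox fit can then lose their level. We determine how much time variation any test can tolerate. The interaction is assumed constant, and the main effects have bounded $r_T$-variation and bounded $r_S$-variation. We also assume bounded coefficients, a cumulative baseline hazard bounded away from zero and infinity, and a positive chance of complete follow-up in each arm of each subgroup. Put $\kappa=1/r_T+1/r_S$. The smallest margin at which consistency can be established with $n$ patients has order $n^{-1/2}$ if and only if $\kappa\ge1/2$. For $0<\kappa<1/2$ it equals $n^{-\kappa}$ up to powers of $\log n$. In this range a pointwise bound on the baseline hazard would make margins of order $n^{-2\kappa/(1+2\kappa)}$ testable, so leaving that hazard unspecified costs a polynomial factor. The lower bound matches the laws of ordered event sequences under the two hypotheses. The upper bound is attained by a randomized test that keeps its level at every sample size.

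## 1 Introduction

A positive clinical trial raises the question whether its conclusion holds equally in two complementary subgroups, such as women and men. Koletzko, Dette, Bornkamp, Bretz and Lange (2026) treat this as an equivalence problem for the interaction coefficient $\beta_{TS}$ in a Cox model. They develop two one-sided tests (TOST) and a more powerful test based on the folded normal distribution. Both rest on an estimator with error of order $n^{-1/2}$, and both require proportional hazards for treatment, subgroup and interaction. The authors name non-proportional hazards as a direction for further work.

Only the last of these three requirements is needed to state the hypotheses. A treatment effect may be delayed or may wane while the ratio of the two subgroup hazard ratios stays fixed. This paper asks how far the other two requirements can be relaxed before the precision $n^{-1/2}$ is lost.

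Cox models with both constant and time-varying coefficients were studied by Martinussen et al. (2002) and Tian et al. (2005), under conditions that allow the time-varying coefficients to be estimated. Given the event times, our problem resembles the odds ratio model of Tchetgen Tchetgen et al. (2010). Lower bounds are known for related problems with Hölder nuisance functions. For a residual variance with a regression function of smoothness $s<1/4$ on the line, the rate is $n^{-2s}$ in a fixed design (Wang et al., 2008) and $n^{-4s/(1+4s)}$ in a random design (Shen et al., 2020). See also Robins et al. (2009) for bilinear functionals, and Aronow and Lopatto (2026) for rough random designs. Random designs are easier because they contain exceptionally close pairs of observations.

Those results measure smoothness on a fixed scale. The Cox model has no such scale, since its unspecified baseline hazard makes it invariant under changes of the clock. We therefore measure the roughness of the main effects by their $r$-variation, which has the same invariance. Under the boundedness and follow-up conditions of Section 2, we find that the precision $n^{-1/2}$ survives exactly when $\kappa=1/r_T+1/r_S\ge1/2$. For example, one main effect may be an arbitrary bounded measurable function if the other has bounded variation. Below this threshold the exponent is that of a *fixed* design, although the event times are random. Close pairs of events exist, but no test can exploit them by more than a power of $\log n$.

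Two ingredients of the lower bound come from earlier work. The reduction to order-based tests by Ramsey's theorem follows Diakonikolas et al. (2015), whose construction for closeness testing matches the law of the ordering of at most two observations per block. The duality between moment matching and polynomial approximation, with its logarithmic gains, goes back to Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). The main new step is Lemma 5.7. It matches ordered sequences of any length $J$ exactly, using only $O(J^4)$ changes of the main effects.

Section 2 gives the model and the tests, and Section 3 gives the main result. The proofs are in the Supplementary Material.

## 2 Consistency of treatment effects with time-varying main effects

We observe $n$ independent and identically distributed patients over the study period $[0,1]$. Each has a covariate $X=(X_T,X_S)\in\{0,1\}^2$ recording treatment and subgroup, a survival time $T$ and a censoring time $C$. The times $T$ and $C$ are independent given $X$, and the data are right-censored at $\min(C,1)$. We call the four values $j=(x_T,x_S)$ *cells*. The hazard in cell $j$ is

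$$h_j(t)=h_0(t)\exp\{\beta_T(t)x_T+\beta_S(t)x_S+\beta_{TS}x_Tx_S\},\tag{2.1}$$

where $h_0\ge0$ is integrable and $\beta_T,\beta_S$ are measurable. Constant $\beta_T$ and $\beta_S$ give the model of Koletzko et al. (2026).

For $1\le r<\infty$ the $r$-variation of a function $f$ is

$$V_r(f)=\sup_{t_0<\dots<t_k}\Big(\sum_{i=1}^k|f(t_i)-f(t_{i-1})|^r\Big)^{1/r},$$

and $V_\infty(f)=\sup_{s,t}|f(t)-f(s)|$. It is non-increasing in $r$, and it is finite for Hölder functions of exponent $1/r$. Fix $r_T,r_S\in[1,\infty]$ and $L\ge4$, and put $\kappa=1/r_T+1/r_S$. Let $\mathcal P$ be the class of models satisfying the following conditions.

- **(A1)** $V_{r_T}(\beta_T)\le L$ and $V_{r_S}(\beta_S)\le L$.
- **(A2)** $|\beta_T(t)|,|\beta_S(t)|,|\beta_{TS}|\le L$ for all $t$, and $1/L\le\int_0^1h_0\le L$. Moreover $\mathbb P(X=j,\,C\ge1)\ge1/L$ for each cell $j$.

### 2.1 Consistency hypotheses

At every time $t$ the two subgroup log-hazard ratios are $\beta_T(t)$ and $\beta_T(t)+\beta_{TS}$. For a margin $\theta_c>0$ and a level $\alpha\in(0,1/2)$ we therefore test

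$$H_0:|\beta_{TS}|\ge\theta_c\quad\text{against}\quad H_1:|\beta_{TS}|<\theta_c.\tag{2.2}$$

**Remark 2.1.**

(i) Koletzko et al. also compare each subgroup with the prevalence-weighted mean of the two log-hazard ratios. If subgroup $1$ has prevalence $p$, that difference is $(x_S-p)\beta_{TS}$ at every time. For known $p$ their weighted hypotheses are thus (2.2) with a rescaled margin, and the results below apply.

(ii) A single change point can invalidate tests based on the Cox fit. Take equal cell probabilities, $C\equiv1$, $h_0\equiv\varepsilon$ and $\beta_{TS}=-\theta_c=-\log2$. Let both main effects be $0$ on $[0,1/2]$ and $\log3$ afterwards. The Cox estimator converges to the maximizer of the limiting log partial likelihood (Struthers and Kalbfleisch, 1986), and its estimated variance tends to zero.

As $\varepsilon\to0$, this concave criterion, centred and rescaled, converges to a multinomial log-likelihood with cell weights $(1,2,2,5e^{-\theta_c})$. The interaction coordinate of its maximizer therefore tends to $-\theta_c+\log(5/4)$, which lies inside the margin. For small $\varepsilon$, the TOST and the folded normal test both claim consistency with probability tending to one, although $H_0$ holds.

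### 2.2 Testing methodology

We compare pairs of nearby events, in the spirit of the pairwise conditioning of Kalbfleisch (1978). For two cells $j,j'$ put

$$I^+(j,j')=I\big\{\{j,j'\}=\{00,11\}\big\},\qquad I^-(j,j')=I\big\{\{j,j'\}=\{01,10\}\big\}.$$

If the four risk sets had equal size and the main effects were constant, the odds of the first type of pair against the second would be $e^{\beta_{TS}}$. We equalize the risk sets by thinning. Time variation then enters only through the product of the increments of the two main effects.

To reduce this bias we combine several lags. Let $\mathcal L_k$ be the Laguerre polynomials, which are orthonormal for the weight $e^{-v}$ on $(0,\infty)$. For an integer $d\ge0$ define a probability density $K_d$ and weights $\omega_l$ by

$$K_d(v)=\frac{e^{-v}}{z_d}\Big(\sum_{k=0}^d(d+1-k)\mathcal L_k(v)\Big)^2=\sum_{l=1}^{2d+1}\omega_l\frac{v^{l-1}e^{-v}}{(l-1)!},\qquad z_d=\sum_{k=1}^{d+1}k^2 .$$

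Write $\|\omega\|=\sum_l|\omega_l|$. For $d=0$ only neighbouring events are used, with $\omega_1=1$. Let $Y_j(t)$ be the number of patients at risk in cell $j$ just before time $t$.

---

**Algorithm 1** Test for the hypotheses (2.2), with prespecified integers $m,N\ge1$ and $d\ge0$

1. As long as $\min_jY_j(t)\ge m$, retain an event occurring at time $t$ in cell $j$ with probability $m/Y_j(t)$. Let $W_1,W_2,\dots$ be the cells of the retained events in time order. If there are fewer than $N+2d+1$, do not reject.

2. Calculate $D^\pm=\frac1N\sum_{i=1}^N\sum_{l=1}^{2d+1}\omega_lI^\pm(W_i,W_{i+l})$ and
$$c_N=\frac{L^2}{\alpha}\Big(\frac{3}{(2d+3)N}\Big)^{\min(\kappa,1)}+\|\omega\|\sqrt{\frac{2(4d+3)}{\alpha N}} .$$

3. Reject $H_0$ whenever
$$\max\{e^{-\theta_c}D^+-D^-,\ e^{-\theta_c}D^--D^+\}<-c_N.\tag{2.3}$$

---

Under (A1) alone, the test (2.3) has level $\alpha$ for every $n$ (Theorem 5.3). For statements about power we use the following choices, whose constants are not optimized:

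$$m=\Big\lfloor\frac{n\exp(-Le^{3L})}{2L}\Big\rfloor,\qquad N=\Big\lfloor\frac m{3L}\Big\rfloor,\qquad d=\Big\lfloor\frac{(1/2-\kappa)_+\log n}{6}\Big\rfloor.\tag{2.4}$$

For $\kappa>1/2$ the bias is negligible and a simpler procedure is available. Put

$$S^\pm=\sum_{i=1}^NI^\pm(W_{2i-1},W_{2i}),\qquad\tilde\beta=\log\frac{S^+}{S^-},\qquad\tilde\sigma^2=\frac1{S^+}+\frac1{S^-}.\tag{2.5}$$

Proposition 5.4 shows that, on $\mathcal P$, the TOST and the folded normal test are asymptotically valid when $(\tilde\beta,\tilde\sigma)$ replaces the Cox estimator and its standard error.

## 3 The smallest testable margin

Call $\theta_c\in(0,L]$ *testable* if some test, possibly randomized, has both of the following properties. It rejects with probability at most $\alpha$ under every model in $\mathcal P$ satisfying $H_0$. It rejects with probability at least $1-\alpha$ under every model in $\mathcal P$ with $\beta_{TS}=0$. Let $\theta_n^*$ be the infimum of the testable margins.

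**Theorem 3.1** (Smallest testable margin). *There are constants $c,C>0$, depending only on $r_T,r_S,L$ and $\alpha$, such that the following hold for all sufficiently large $n$.*

*(i) If $\kappa\ge1/2$, then $cn^{-1/2}\le\theta_n^*\le Cn^{-1/2}$.*

*(ii) If $0<\kappa<1/2$, then*
$$c\,\frac{(n\log^3n)^{-\kappa}}{\log^2n}\le\theta_n^*\le C\,(n\log n)^{-\kappa}.$$
*The lower bound also holds for $\kappa=0$.*

*(iii) If $0<\kappa<1/2$ and $\mathcal P$ is restricted to models with $h_0\le L$, then $\theta_n^*\le Cn^{-2\kappa/(1+2\kappa)}$.*

**Remark 3.2.**

(a) The lower bound in (ii) does not depend on demanding high power. At margins below it, every level $\alpha$ test has worst-case power at most $\alpha+16/n$ against $\beta_{TS}=0$. This is true even when the law of $(X,C)$ is known (Theorem 5.9).

(b) Since $2\kappa/(1+2\kappa)>\kappa$ for $0<\kappa<1/2$, parts (ii) and (iii) differ by a power of $n$. For $r_T=r_S=8$ the exponent is $1/4$ with an unspecified baseline hazard and at least $1/3$ with a bounded one. With constant main effects there is no such loss.

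## 4 Concluding remarks and future research

The $n^{-1/2}$ precision of consistency testing does not require proportional hazards for the main effects. Within the class $\mathcal P$ it persists up to and including $\kappa=1/2$, and no procedure extends it further.

For $0<\kappa<1/2$ we have determined the power of $n$ but not the power of $\log n$. The two bounds differ by the factor $(\log n)^{2+2\kappa}$, and the upper bound shows that some logarithmic factor is really present. The least favourable baseline hazards in our proof are extremely irregular, and we do not know how much regularity restores the faster rate in part (iii). Thinning discards information, the constants in Algorithm 1 are conservative, and we have not studied finite-sample power. A time-varying interaction is outside our model.

## 5 Supplementary Material

We write $\beta=\beta_{TS}$ and $\theta=\theta_c$. Constants $c,C$ may change from line to line and depend only on $r_T,r_S,L,\alpha$.

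### 5.1 Validity and power of the tests

Extend the model to $t>1$ by setting $h_0=1$ and holding both main effects at their values at time $1$.

**Lemma 5.1.** *On an enlarged probability space, the retained events form an initial segment of the superposition of four independent Poisson processes on $[0,\infty)$ with intensities $mh_j(t)$. Under (A2) and (2.4), with probability tending to one uniformly over $\mathcal P$, this segment contains all points in $[0,1]$ and there are at least $2N$ of them.*

*Proof.* The process $R(t)=I\{t\le1,\ \min_jY_j(t)\ge m\}$ is predictable and non-increasing. Retained events in cell $j$ have intensity $R(t)mh_j(t)$. Add the points of independent Poisson processes with intensities $mh_j$ at times when $R(t)=0$. The four completed processes have no common jumps and have deterministic intensities $mh_j$. By Watanabe's theorem, counting processes with these two properties are independent Poisson processes (Brémaud, 1981, Chapter II).

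Under (A2), each $Y_j(1)$ is binomial with mean at least $nL^{-1}\exp(-Le^{3L})\ge2m$. The number of completed points in $[0,1]$ is Poisson with mean at least $m/L\ge3N$. Chebyshev's inequality gives the second claim. ∎

Change time to $u=m\sum_j\int_0^th_j$, with generalized inverse $t(u)$, and put $a(u)=\beta_T(t(u))$ and $b(u)=\beta_S(t(u))$. These functions still satisfy (A1). The completed points $U_1<U_2<\dots$ form a unit-rate Poisson process. Given the points, their cells $W_i$ are independent with laws $\pi(U_i)$, where

$$(\pi_{00},\pi_{10},\pi_{01},\pi_{11})\propto(1,e^a,e^b,e^{a+b+\beta}).$$

From now on all statistics are calculated from the completed process.

**Lemma 5.2.** *We have $\int_0^\infty vK_d(v)\,dv=3/(2d+3)$ and $\|\omega\|\le16^{d+1}$.*

*Proof.* Put $\gamma_k=d+1-k$. The recurrence $v\mathcal L_k=(2k+1)\mathcal L_k-(k+1)\mathcal L_{k+1}-k\mathcal L_{k-1}$ gives

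$$z_d\int_0^\infty vK_d(v)\,dv=\sum_{k=0}^d(k+1)(\gamma_k-\gamma_{k+1})^2=\frac{(d+1)(d+2)}2 .$$

Since $z_d=(d+1)(d+2)(2d+3)/6$, the first claim follows.

The sum $\sum_k\gamma_k\mathcal L_k$ is the generalized Laguerre polynomial $\sum_{i=0}^d(-1)^i\binom{d+2}{d-i}v^i/i!$. Squaring it and using $\binom{i+i'}{i}\le4^d$ gives $\|\omega\|\le4^d(2^{d+2})^2$. ∎

**Theorem 5.3** (Validity and power of test (2.3)). *Under (A1), the test has level $\alpha$ for all $n,m,N,d$. With the choices (2.4) and $n$ sufficiently large, it has power at least $1-\alpha$ at every model in $\mathcal P$ for which $|\beta|+Cc_N\le\theta\le L$.*

*Proof.* If $\kappa>1$, increase the indices until $\kappa=1$. This preserves (A1).

*Step 1: Pair probabilities.* Let $q^\pm(u,u')$ be the mean of $I^\pm$ for independent cells with laws $\pi(u)$ and $\pi(u')$. With $\Delta a=a(u')-a(u)$ and $\Delta b=b(u')-b(u)$,

$$\frac{q^+}{q^-}=e^\beta\frac{\cosh((\Delta a+\Delta b)/2)}{\cosh((\Delta a-\Delta b)/2)}=e^\beta\frac{1+y}{1-y},\qquad y=\tanh\frac{\Delta a}2\tanh\frac{\Delta b}2 .$$

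Put $\rho(u,u')=|\Delta a\,\Delta b|/2$. Both $(1+y)/(1-y)$ and its reciprocal are at least $1-2|y|\ge1-\rho$. Since $q^\pm\le1$,

$$e^{-\beta}q^+-q^-\ge-\rho,\qquad e^\beta q^--q^+\ge-\rho.\tag{5.1}$$

For a function $f$ of two times, write

$$\bar f=\frac1N\sum_{i=1}^N\int_0^\infty K_d(v)f(U_i,U_i+v)\,dv .$$

As $K_d\ge0$, the inequalities (5.1) also hold for $\bar q^\pm$ and $\bar\rho$.

*Step 2: Bias.* The densities of $U_1,\dots,U_N$ sum to at most one. For finite $r=r_T$ it follows that

$$\sum_{i=1}^N\mathbb E|a(U_i+v)-a(U_i)|^r\le\int_0^v\sum_{k\ge0}|a(u+(k+1)v)-a(u+kv)|^r\,du\le vL^r .$$

The same holds for $b$ with $r=r_S$. For an infinite index we use the uniform bound $L$ on the increments. Hölder's inequality, Jensen's inequality and Lemma 5.2 give

$$\mathbb E\bar\rho\le\frac{L^2}2\int_0^\infty K_d(v)\Big(\frac vN\Big)^\kappa dv\le\frac{L^2}2\Big(\frac3{(2d+3)N}\Big)^\kappa.\tag{5.2}$$

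*Step 3: Fluctuations.* Fix a sign and put $Z_i=\sum_l\omega_l(e^{-\theta}I^\pm-I^\mp)(W_i,W_{i+l})$, so that $|Z_i|\le\|\omega\|$. Let $\mathcal G_i$ be generated by $U_1,\dots,U_i$ and $W_1,\dots,W_{i-1}$. The gap $U_{i+l}-U_i$ is Gamma$(l,1)$ distributed and independent of $\mathcal G_i$. Hence

$$\mathbb E(Z_i\mid\mathcal G_i)=\int_0^\infty K_d(v)(e^{-\theta}q^\pm-q^\mp)(U_i,U_i+v)\,dv .$$

The difference $Z_i-\mathbb E(Z_i\mid\mathcal G_i)$ is $\mathcal G_{i+2d+2}$-measurable. These differences are therefore uncorrelated at lags above $2d+1$, and

$$e^{-\theta}D^\pm-D^\mp=e^{-\theta}\bar q^\pm-\bar q^\mp+\xi^\pm,\qquad\mathbb E(\xi^\pm)^2\le\frac{(4d+3)\|\omega\|^2}N.\tag{5.3}$$

*Step 4: Level.* If $\beta\ge\theta$, then (5.1) and (5.3) give $e^{-\theta}D^+-D^-\ge-\bar\rho-|\xi^+|$. By (5.2), $\bar\rho$ exceeds the first term of $c_N$ with probability at most $\alpha/2$. By (5.3), $|\xi^+|$ exceeds the second term with probability at most $\alpha/2$. The case $\beta\le-\theta$ is symmetric.

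*Step 5: Power.* Under (A2) we have $\bar q^\pm\ge c$. For $|\beta|<\theta\le L$, (5.1) yields

$$e^{-\theta}\bar q^\pm-\bar q^\mp\le-(1-e^{|\beta|-\theta})\bar q^\mp+\bar\rho\le-c(\theta-|\beta|)+\bar\rho .$$

By (5.2) and (5.3), with probability at least $1-\alpha/2$ all of $\bar\rho,|\xi^+|,|\xi^-|$ are at most $2c_N$. On this event (2.3) holds as soon as $c(\theta-|\beta|)>5c_N$. By Lemma 5.1, too few events are retained with probability at most $\alpha/2$ for large $n$. ∎

**Proposition 5.4.** *Let $\kappa>1/2$ and use (2.4). Along every sequence of models in $\mathcal P$, the statistics (2.5) satisfy $(\tilde\beta-\beta)/\tilde\sigma\xrightarrow{d}\mathcal N(0,1)$ and $\tilde\sigma=O_{\mathbb P}(n^{-1/2})$. For a fixed model and margin, the resulting TOST and folded normal test reject with probability tending to $0$, $\alpha$ or $1$ according as $|\beta|>\theta$, $|\beta|=\theta$ or $|\beta|<\theta$.*

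*Proof.* Condition on the points. Let $q_i^\pm$ and $\rho_i$ be the values at $(U_{2i-1},U_{2i})$, and put $s^\pm=\sum_iq_i^\pm\asymp N$. The intervals are disjoint, so Hölder's inequality gives the deterministic bound $\sum_i\rho_i\le CN^{1-\min(\kappa,1)}=o(\sqrt N)$.

By (5.1), $q_i^+=e^\beta q_i^-+O(\rho_i)$. Consequently

$$\tilde\beta-\beta=S^+/s^+-S^-/s^-+o_{\mathbb P}(N^{-1/2}).$$

The leading term is a centred sum of independent variables of size $O(1/N)$. Its variance is

$$\frac1{s^+}+\frac1{s^-}-\sum_i\Big(\frac{q_i^+}{s^+}-\frac{q_i^-}{s^-}\Big)^2=\frac1{s^+}+\frac1{s^-}+o(1/N).$$

Lindeberg's theorem and $S^\pm/s^\pm\to1$ prove the first claim. Both tests reject when $|\tilde\beta|<\theta-(z_{1-\alpha}+o_{\mathbb P}(1))\tilde\sigma$, where $z_{1-\alpha}$ is the standard normal quantile. This gives the limits. ∎

### 5.2 A bounded baseline hazard

**Proposition 5.5.** *Part (iii) of Theorem 3.1 holds.*

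*Proof.* Divide $[0,1]$ into $k=\lceil m^{2/(1+2\kappa)}\rceil\ge m$ equal intervals $B_i$. Let $M_{i,j}$ count the completed points of cell $j$ in $B_i$, and put

$$Q^+=\frac k{m^2}\sum_iM_{i,00}M_{i,11},\qquad Q^-=\frac k{m^2}\sum_iM_{i,01}M_{i,10}.$$

The counts are independent Poisson variables with means at most $Cm/k\le C$, so $\operatorname{Var}Q^\pm\le Ck/m^2$. By the Cauchy–Schwarz inequality, $\mathbb EQ^\pm\ge ck\sum_i(\int_{B_i}h_0)^2\ge c/L^2$. Further,

$$e^{-\beta}\mathbb EQ^+-\mathbb EQ^-=\frac k2\sum_i\iint_{B_i^2}h_0(s)h_0(t)\big(e^{\beta_T(t)}-e^{\beta_T(s)}\big)\big(e^{\beta_S(t)}-e^{\beta_S(s)}\big)\,ds\,dt .$$

In absolute value this is at most

$$\frac Ck\sum_i\operatorname{osc}_{B_i}(\beta_T)\operatorname{osc}_{B_i}(\beta_S)\le Ck^{-\kappa},$$

by Hölder's inequality and (A1). The bias and the standard deviation are thus both $O(\delta_n)$, where $\delta_n=n^{-2\kappa/(1+2\kappa)}$.

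Reject if $R(1)=1$ and $e^{-\theta}Q^\pm-Q^\mp<-C_1\delta_n$ for both signs. On the event $R(1)=1$ the counts are observed. For large $C_1$, the argument of Steps 4 and 5 above gives level $\alpha$, and power at least $1-\alpha$ at $\beta=0$ when $C\delta_n\le\theta\le L$. ∎

### 5.3 Lower bounds

**Lemma 5.6.** *Fix the law of $(X,C)$. Every test based on the trial has the same rejection probabilities as some randomized test based on four independent Poisson processes on $[0,1]$ with intensities $nh_j(t)$.*

*Proof.* Draw $(X_i,C_i)$ for $i=1,\dots,n$, independently of the processes. Assign each point to an independently and uniformly chosen patient. Let $T_i$ be the first point of cell $X_i$ assigned to patient $i$, with $T_i>1$ if there is none. The points of cell $j$ assigned to different patients form independent Poisson processes with intensity $h_j$. The censored data so generated therefore have the law of the trial. ∎

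Let $\mathcal H=\{\pi\in\mathbb R^4:\sum_j\pi_j=1\}$, and let $o\in\mathcal H$ be the uniform vector. For $\Delta\subset\mathcal H$ write $\lambda\Delta=o+\lambda(\Delta-o)$. For a step function $\pi:[0,1]\to\mathcal H$ define

$$S(\pi)=J!\int_{0<u_1<\dots<u_J<1}\pi(u_1)\otimes\dots\otimes\pi(u_J)\,du .$$

Up to the factor $J!$, this is the level-$J$ iterated integral, or signature, of Chen (1957). Its entries sum to one.

Suppose $\pi$ takes probability vectors as values. Draw $J$ uniform points, give a point at $u$ a cell with law $\pi(u)$, and read the cells from left to right. Then $S(\pi)$ is the law of the resulting *word*.

**Lemma 5.7** (Matching of words). *Let $J\ge2$ and $M=17J^4$. Let $\Delta_0,\Delta_1\subset\mathcal H$ be polytopes. Suppose a compact convex set $\Delta\ni o$ in $\mathcal H$ satisfies*

$$(1+J^{-2})^{-1}\Delta\subset\Delta_\ell\subset\Delta,\qquad\ell=0,1 .$$

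*Let $\mathcal V_\ell$ be the finite set of step functions that equal a vertex of $\Delta_\ell$ on each of $M$ equal subintervals of $[0,1]$. Then there are probability distributions $\nu_\ell$ on $\mathcal V_\ell$ with $\int S\,d\nu_0=\int S\,d\nu_1$.*

*Proof.* We use two classical facts about a polynomial $G$ of degree at most $J$ with $|G|\le1$ on $[0,1]$ (Borwein and Erdélyi, 1995, Section 5.1). Markov's inequality gives $|G'|\le2J^2$ on $[0,1]$. Chebyshev's extremal inequality gives $|G(t)|\le T_J(2t-1)$ for $t>1$, where $T_J$ is the Chebyshev polynomial.

Suppose that the convex hulls of $S(\mathcal V_0)$ and $S(\mathcal V_1)$ are disjoint. They are compact and lie in the hyperplane of tensors whose entries sum to one. Hence there is a linear functional $f$ such that $F=f\circ S$ is positive on $\mathcal V_0$ and negative on $\mathcal V_1$. Let $\|F\|\in(0,\infty)$ be the supremum of $|F|$ over all step functions with values in $\Delta$.

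*Step 1: One subinterval.* Let $\pi$ be such a step function, and let $B$ be one of the $M$ subintervals. For $t\in[0,1]$ define $\pi_t$ by rescaling $B$ linearly to length $t$. Rescale the parts outside $B$ by a common factor to total length $1-t$. Splitting the integral according to the number $i$ of points in the rescaled interval gives

$$G(t):=F(\pi_t)=\sum_{i=0}^J\binom Ji t^i(1-t)^{J-i}g_i ,$$

where the $g_i$ do not depend on $t$. Once $\pi$ is fixed outside $B$, the number $g_0$ is fixed and $g_1$ is a linear function of the mean of $\pi$ over $B$.

We have $|G|\le\|F\|$ on $[0,1]$. Two applications of Markov's inequality give $|G''|\le4J^4\|F\|$. Since $G(1/M)=F(\pi)$, Taylor's formula yields

$$\Big|F(\pi)-g_0-\frac JM(g_1-g_0)\Big|\le\frac{2J^4}{M^2}\|F\|.\tag{5.4}$$

*Step 2: Rounding to vertices.* Suppose $\pi$ has values in $\Delta_\ell$. Its mean over $B$ is the expectation of some random vertex of $\Delta_\ell$. Replace $\pi$ on $B$ by this vertex. This changes neither $g_0$ nor the expectation of $g_1$. By (5.4), it changes the expectation of $F$ by at most $4J^4\|F\|/M^2$.

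Treating the $M$ subintervals in turn produces a random $\pi'\in\mathcal V_\ell$ with

$$|F(\pi)-\mathbb EF(\pi')|\le\frac{4J^4}{M}\|F\|=\frac4{17}\|F\| .$$

If $\pi$ has values in $\Delta_0\cap\Delta_1$, we may apply this with both $\ell=0$ and $\ell=1$. The two expectations have opposite signs, so

$$|F(\pi)|\le\tfrac4{17}\|F\|.\tag{5.5}$$

*Step 3: Extrapolation.* Let $\pi$ be any step function with values in $\Delta$. The function

$$t\mapsto F\big(o+t(\pi-o)/(1+J^{-2})\big)$$

is a polynomial of degree at most $J$. By (5.5) it is bounded by $\frac4{17}\|F\|$ on $[0,1]$, and at $t=1+J^{-2}$ it equals $F(\pi)$. Now

$$T_J(1+2J^{-2})=\cosh\big(2J\operatorname{arsinh}(1/J)\big)\le\cosh2<4 .$$

Chebyshev's extremal inequality therefore gives $\|F\|\le\frac{16}{17}\|F\|$, a contradiction. ∎

To apply the lemma, code the cells by the signs $x=2x_T-1$ and $s=2x_S-1$. For $A,B\in(0,1/2]$, $0\le g<1$ and $\epsilon,\epsilon'\in\{-1,1\}$ define the probability vector

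$$\pi^g_{\epsilon\epsilon'}(x,s)=\frac{(1+A\epsilon x)(1+B\epsilon's)(1+gxs)}{4(1+gAB\epsilon\epsilon')}.$$

Hazards proportional to this vector have the coefficients

$$\beta_{TS}=4\operatorname{artanh}g,\qquad\beta_T=2\epsilon\operatorname{artanh}A-\frac{\beta_{TS}}2,\qquad\beta_S=2\epsilon'\operatorname{artanh}B-\frac{\beta_{TS}}2.\tag{5.6}$$

Let $\Delta^g$ be the convex hull of the four vectors $\pi^g_{\epsilon\epsilon'}$.

**Lemma 5.8.** *If $\delta=g/(AB)\le1/(9J^2)$, then $\Delta_0=\Delta^0$, $\Delta_1=\Delta^g$ and $\Delta=(1+3\delta)\Delta^0$ satisfy the assumptions of Lemma 5.7.*

*Proof.* Use the affine coordinates $(\mathbb E_\pi x/A,\ \mathbb E_\pi s/B,\ \mathbb E_\pi xs/(AB))$ on $\mathcal H$. They send $o$ to the origin. They send $\Delta^0$ to the regular tetrahedron with vertices $(\epsilon,\epsilon',\epsilon\epsilon')$, whose inradius is $1/\sqrt3$.

The vector $\pi^g_{\epsilon\epsilon'}$ differs from the corresponding vertex by

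$$\frac\delta{1+gAB\epsilon\epsilon'}\big(\epsilon'B^2(1-A^2),\ \epsilon A^2(1-B^2),\ 1-A^2B^2\big).$$

The denominator is at least $1-A^2B^2\ge15/16$, so each coordinate is at most $\delta$ in absolute value. The support functions of the two hulls thus differ by at most $\sqrt3\,\delta$ on the unit sphere, where that of $\Delta^0$ is at least $1/\sqrt3$. It follows that

$$(1-3\delta)\Delta^0\subset\Delta^g\subset(1+3\delta)\Delta^0 .$$

Finally, $(1+3\delta)/(1-3\delta)\le1+J^{-2}$. ∎

**Theorem 5.9** (No test has nontrivial worst-case power). *Let $n\ge2$, $J=\lceil2\log n\rceil$ and*

$$0<\theta\le\frac{(527nJ^3)^{-\kappa}}{9J^2}.$$

*Fix any law of $(X,C)$ allowed by (A2), and consider the models in $\mathcal P$ with this law. If a test $\varphi$ has rejection probability at most $\alpha$ whenever $\beta=\theta$, then*

$$\inf_{\beta=0}\mathbb E\varphi\le\alpha+\frac{16}n .$$

*Proof.*

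*Step 1: Two priors.* Put $M=17J^4$, $n_b=\lceil30n/J\rceil$ and $k=n_bM$. Since $2\le J\le n$, we have $n_b\le16n$ and $k\le527nJ^3$. Choose

$$A=\tfrac12k^{-1/r_T},\qquad B=\tfrac12k^{-1/r_S},\qquad g=\tanh(\theta/4).$$

Then $g\le\theta/4\le AB/(9J^2)$, so Lemmas 5.7 and 5.8 provide distributions $\nu_0$ and $\nu_1$.

Divide $[0,1]$ into $n_b$ equal blocks, and place an independent, rescaled draw from $\nu_\ell$ on each. This defines a prior $\mu_\ell$ on paths $\pi$ that are constant on each of $k$ equal intervals. By (5.6), the interaction equals $0$ throughout under $\mu_0$ and equals $\theta$ throughout under $\mu_1$.

*Step 2: The words are almost indistinguishable.* Place a Poisson process of rate $4n$ on $[0,1]$, and give a point at $u$ a cell with law $\pi(u)$. The word of exactly $J$ points in a block has the same law under both priors. The same is true for fewer points, since their word has the law obtained by deleting letters at random from a word of length $J$.

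The number of points in a block is Poisson with mean $4n/n_b\le J/e^2$. It exceeds $J$ with probability at most $e^{-J}\le n^{-2}$. Coupling the independent blocks shows that the two laws of the complete word are within total variation distance $n_b/n^2\le16/n$.

*Step 3: A clock on which the test sees only the word.* Let $\psi\in[0,1]$ be the test corresponding to $\varphi$ by Lemma 5.6, averaged over its randomization. Fix $\varepsilon>0$. Choose $\bar n$ such that a Poisson variable with mean $4n$ exceeds $\bar n$ with probability at most $\varepsilon$. Choose a multiple $\Gamma$ of $k$ so large that, with probability at least $1-\varepsilon$, no two points of the process in Step 2 fall in the same one of $\Gamma$ equal intervals.

Take an infinite sequence of disjoint intervals $E_1<E_2<\dots$ of positive length in $[0,1]$. Let $e\le\bar n$, let $i_1<\dots<i_e$, and let $w$ be a word of length $e$. Define $\bar\psi(i_1,\dots,i_e;w)$ as the mean of $\psi$ when the $l$th point is uniform on $E_{i_l}$ and has cell $w_l$, independently over $l$. Colour the set $\{i_1,\dots,i_e\}$ by the vector

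$$\big(\lfloor\bar\psi(i_1,\dots,i_e;w)/\varepsilon\rfloor\big)_w .$$

There are finitely many colours. Ramsey's theorem states that a finite colouring of the $e$-element subsets of an infinite set is constant on the $e$-element subsets of some infinite subset. Apply it successively for $e=1,\dots,\bar n$, and keep $\Gamma$ of the remaining intervals, $E_1'<\dots<E_\Gamma'$. There is then a function $\chi$ of the word alone, with values in $[0,1]$, such that $|\bar\psi-\chi|\le\varepsilon$ for all configurations of at most $\bar n$ points in distinct kept intervals.

*Step 4: The models.* Let $\pi$ be a path in the support of either prior, and let $\pi^{(i)}$ be its value on the $i$th of the $\Gamma$ equal intervals. Define

$$h_j(t)=\frac{4\pi^{(i)}_j}{\Gamma|E_i'|}\quad\text{for }t\in E_i' .$$

Elsewhere set $h_0=0$ and extend the main effects without introducing further changes of value. This is a model of the form (2.1).

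By (5.6), $\beta_T$ changes at most $k$ times, between two values that differ by $4\operatorname{artanh}A\le5A$. Hence $V_{r_T}(\beta_T)\le5Ak^{1/r_T}\le L$, and the same argument applies to $\beta_S$. All coefficients are bounded by $2$. Also $4\pi^{(i)}_{00}\in[1/4,4]$, which gives $\int_0^1h_0\in[1/4,4]$. The model therefore belongs to $\mathcal P$.

In the Poisson experiment of Lemma 5.6 for this model, the occupied intervals and the word have the same law as in Step 2. Given these, the points are independent and uniform in their intervals. Step 3 thus gives $|\mathbb E_\pi\varphi-\mathbb E_\pi\chi|\le3\varepsilon$. Averaging over the priors and using Step 2,

$$\inf_{\beta=0}\mathbb E\varphi\le\int\mathbb E_\pi\varphi\,d\mu_0\le\int\mathbb E_\pi\varphi\,d\mu_1+\frac{16}n+6\varepsilon\le\alpha+\frac{16}n+6\varepsilon .$$

Letting $\varepsilon\to0$ completes the proof. ∎

### 5.4 Proof of Theorem 3.1

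*Upper bounds.* With the choices (2.4) we have $N\asymp n$. If $\kappa\ge1/2$, then $d=0$ and $c_N=O(n^{-1/2})$. If $0<\kappa<1/2$, then $d\asymp\log n$, and Lemma 5.2 gives $\|\omega\|\le16n^{(1/2-\kappa)/2}$. The second term of $c_N$ is then negligible, and $c_N=O((n\log n)^{-\kappa})$. Theorem 5.3 proves the upper bounds in (i) and (ii). Part (iii) is Proposition 5.5.

*Lower bounds.* The lower bound in (ii) follows from Theorem 5.9, because $\alpha+16/n<1-\alpha$ for large $n$.

For (i), take $h_0=1$ and $\beta_T=\beta_S=0$, and compare $\beta=0$ with $\beta=\theta\le1$. The Kullback–Leibler divergence between the two Poisson experiments of Lemma 5.6 is $n(e^\theta-1-\theta)\le n\theta^2$. By Pinsker's inequality, a level $\alpha$ test has power at most $\alpha+\theta\sqrt{n/2}$. Hence $\theta_n^*\ge(1-2\alpha)\sqrt{2/n}$ for large $n$. ∎
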